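# Low-Rank Representations for Polynomial-Time Ground State Prediction in Gapped Spin Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In ground state prediction, a learner must estimate an observable throughout a gapped family of Hamiltonians without knowing how the Hamiltonian depends on its parameters. Locality makes this possible in large systems, but the known guarantees take time $2^{\mathrm{polylog}(1/\varepsilon)}$ to reach error $\varepsilon$ and cover only sums of few-body observables. We remove both restrictions for spin chains, provided the learner may choose its training experiments. We show that, across every cut of the parameter vector, the target is uniformly close to a matrix whose rank is subpolynomial in the inverse error. This yields a classical learner that predicts any matrix product observable of bond dimension $\chi$ on $n$ bonds in time $\mathrm{poly}(n,\chi,1/\varepsilon)$, under any input distribution. We then explain why earlier approaches cannot be made polynomial. Already for a one-site observable, linear and kernel methods need $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ features. The same lower bound holds for statistical query learning from random examples and for prediction in the uniform norm.

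## 1 Introduction

Predicting ground state properties from data is one of the main problems of quantum learning theory. A Hamiltonian $H(x)$ depends on many local parameters $x$ and keeps a spectral gap as they vary. From measurements at some values of $x$, the learner must predict an observable at new values. Huang et al. (2022) gave the first general guarantee, with cost $n^{O(1/\varepsilon)}$ for system size $n$ and mean squared error $\varepsilon$. Lewis et al. (2024) and Onorati et al. (2023) used the lattice geometry to lower the number of samples to $\log n\cdot 2^{\mathrm{polylog}(1/\varepsilon)}$. Wanner et al. (2024) removed the factor $\log n$, and Šmíd and Bondesan (2023) treated long-range interactions.

These geometric methods restrict the target to the parameters near the observable and then fit a generic function of those parameters. The second step is responsible for the quasi-polynomial cost, and Wanner et al. (2024) point out that these bounds came without lower bounds. Che et al. (2024) obtain polynomial dependence on $1/\varepsilon$, but only for a constant total number of parameters. To our knowledge, it has remained open whether polynomial time is possible when this number grows with the system, even on a chain. Lewis et al. (2024) also ask about observables that are not sums of local terms, for which the first step fails.

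For chains, a different route to tractability is low entanglement. Gapped ground states have efficient matrix product descriptions (Hastings, 2007; Arad et al., 2013). They can be computed from a known Hamiltonian (Landau et al., 2015) or reconstructed from copies (Cramer et al., 2010). However, these results concern one state at a time, and they do not say how to pass from measured parameters to unmeasured ones.

**Our contribution.** We prove an analogue of the area law in the space of parameters. If the parameters are split into a prefix and a suffix, the target is close to a low-rank matrix indexed by the two parts. Measurements at inputs spliced from pairs of random training points therefore determine the target at most new points, and a linear program recovers it in polynomial time. This uses more than the random examples of earlier work, since the learner sets the parameters of its training experiments. We show that such access is necessary within the statistical query model, and that no linear method is polynomial with or without it. Table 1 places the result among earlier ones.

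**Table 1: Guarantees for ground state prediction.**

| | Huang et al. | Lewis et al. | Wanner et al. | Landau et al. | This work |
|---|:-:|:-:|:-:|:-:|:-:|
| Unknown Hamiltonian | ✓ | ✓ | ✓ | – | ✓ |
| Any input distribution | – | ✓ | ✓† | ✓ | ✓ |
| Matrix product observables | – | – | – | ✓ | ✓ |
| Random examples suffice | ✓ | ✓ | ✓ | no data | –‡ |
| Lattice dimension | any | any | any | 1 | 1 |
| Time as a function of $\varepsilon$ | $n^{O(1/\varepsilon)}$ | quasi-poly. | quasi-poly. | polynomial | polynomial |

† For their ridge regression, which takes the observable as known. ‡ See Theorem 3(b).

## 2 Problem Setting

We consider $n+1$ sites on a line, each with Hilbert space $\mathbb C^d$, and the family
$$H(x)=\sum_{j=1}^n h_j(x_j),\qquad x_j\in[0,1]^q .$$
The Hermitian term $h_j$ acts on bond $j$, that is, on sites $j$ and $j+1$. Any fixed interaction range reduces to this case by grouping sites. We write $E(x)$ for the ground energy, $\psi(x)$ for the ground state, and $\langle A\rangle_x=\langle\psi(x),A\psi(x)\rangle$.

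**Assumption 1 (Gapped Lipschitz family).** *For all $j,s,s'$ we have $\|h_j(s)\|\le1$ and $\|h_j(s)-h_j(s')\|\le\|s-s'\|_\infty$. For every $x$, the eigenvalue $E(x)$ is simple, and all other eigenvalues are at least $E(x)+\gamma$, where $\gamma\in(0,1]$.*

**Assumption 2 (Matrix product observable).** *The operator $O$ is Hermitian and $\|O\|\le1$. Across each bond, it is a sum of at most $\chi$ tensor products.*

Assumption 1 is the setting of Lewis et al. (2024) on a chain. Assumption 2 covers sums of nearest-neighbour terms, with $\chi\le d^2+2$. It also covers string order parameters and other product observables, with $\chi=1$, and the fidelity with a matrix product state.

The target is $f(x)=\langle O\rangle_x$. The learner knows $(n,d,q,\gamma,\chi)$, but neither the maps $h_j$ nor $O$. It may draw inputs from an unknown distribution $\mathcal D$. An *experiment* at $x$ returns an independent label in $[-1,1]$ with mean $f(x)$, such as the outcome of measuring $O$ once. With probability at least $9/10$, the learner must output $\widehat f$ such that
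$$\mathbb E_{x\sim\mathcal D}\,|\widehat f(x)-f(x)|^2\le\varepsilon. \tag{1}$$
No experiments are allowed at prediction time. Throughout, $C$ and $c$ are positive constants that depend only on $(d,q,\gamma)$ and may change from line to line.

## 3 Low-Rank Representations

### 3.1 Locality and compression

We start from the exponential insensitivity of a gapped ground state to distant perturbations. Estimates of this kind are known (Hastings and Koma, 2006; De Roeck and Schütz, 2015). We need a version whose constant does not depend on the size of the observable's support.

**Lemma 1 (Exponential decay of sensitivities).** *Suppose $x$ and $x'$ differ only in block $k$. Let $A$ be Hermitian with $\|A\|\le1$, acting only on sites at distance at least $R\ge0$ from bond $k$. Then*
$$|\langle A\rangle_x-\langle A\rangle_{x'}|\le Ce^{-cR}\|x_k-x'_k\|_\infty .$$

Fix a cut $j$, and write $x=(u,v)$ with $u=x_{\le j}$ and $v=x_{>j}$. We apply Lemma 1 to projectors on entire half-chains. To avoid boundary cases, we append $w+1$ idle sites at each end, each carrying the constant term $I-|0\rangle\langle0|$. This preserves $f$ and both assumptions. The *Hamiltonian of a half-chain* is the sum of the terms contained in it.

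**Lemma 2 (One-sided compression).** *For every integer $w\ge1$, there are subspaces $S(u)$ for the sites $\le j-w$ and $S'(v)$ for the sites $>j+w$ with the following properties.*

1. *Each has dimension at most $e^{Cw}$.*
2. *Each lies in the span of those eigenvectors of its half-chain Hamiltonian whose energy is within $w$ of the minimum.*
3. *The orthogonal projector $\sigma$ onto $S(u)\otimes(\mathbb C^d)^{\otimes 2w}\otimes S'(v)$ satisfies $\|(1-\sigma)\psi(u,v)\|^2\le Ce^{-cw}$.*

The left subspace is chosen without knowing $v$, and the right one without knowing $u$. Compression therefore keeps the two groups of parameters separate.

### 3.2 Rank across a cut

On the compressed space, the ground state projector is close in trace norm to a low-degree polynomial in the Hamiltonian. Arad et al. (2013) bound the entanglement created by such a polynomial by finding, for each monomial, a bond that it rarely uses. We adapt their count so that it also tracks the dependence on the parameters.

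**Theorem 1 (Subpolynomial rank).** *Let Assumptions 1 and 2 hold, let $\tau\in(0,1)$, and put $L=\log(8n/\tau)$. For every cut $j$ there are maps $\alpha_j,\beta_j$ into $\mathbb R^r$ such that*
$$\sup_{u,v}\big|f(u,v)-\langle\alpha_j(u),\beta_j(v)\rangle\big|\le\tau,\qquad r=r(\tau):=\big\lceil\chi\exp(CL^{3/4}\log L)\big\rceil .$$

Theorem 1 gives $r=\chi\,(n/\tau)^{o(1)}$. A general polynomial bound would not suffice for our purpose. The learner below amplifies the error $\tau$ by a factor proportional to $r$, so it needs $\tau\,r(\tau)\to0$.

## 4 Learning and Prediction

Functions of exactly low rank across all cuts are multiplicity automata, which can be learned from queries (Beimel et al., 2000). Cross approximation is the numerical counterpart (Oseledets and Tyrtyshnikov, 2010). Here the rank is only approximate, and multiplying $n$ estimated matrices could amplify errors exponentially. Liu and Moitra (2025) and Golowich et al. (2025) avoid this in low-rank language models by imposing consistency through convex programs. We use that idea in a nonadaptive form for regression.

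**Spliced experiments.** Round every block to a finite grid $\Sigma\subset[0,1]^q$, and let $X^1,\dots,X^N\in\Sigma^n$ be rounded draws from $\mathcal D$. For each $j\in[n]$ and $s\in\Sigma$, estimate an $N\times N$ matrix $M_j(s)$ with
$$\big|M_j(s)_{ab}-f(X^a_{<j},s,X^b_{>j})\big|\le\tau\quad\text{for all }a,b. \tag{2}$$
Set $(\bar M_j)_{ab}=M_j(X_j^a)_{ab}$. This entry estimates $f(X^a_{\le j},X^b_{>j})$.

**Prediction by linear programming.** Given $x\in\Sigma^n$, let $\lambda_0=e_1$ be the first basis vector of $\mathbb R^N$. Search for $\lambda_1,\dots,\lambda_n\in\mathbb R^N$ such that
$$\|\lambda_j\|_1\le\sqrt N,\qquad \big\|\lambda_{j-1}^\top M_j(x_j)-\lambda_j^\top\bar M_j\big\|_\infty\le6\sqrt N\,\tau\qquad(j\in[n]). \tag{3}$$
If there is a solution, predict $\lambda_n^\top\bar M_ne_1$, clipped to $[-1,1]$. Otherwise predict $0$.

The maps $\alpha_j,\beta_j$ appear only in the analysis. Call $x$ *covered* if, for every $j\in[n]$:

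- $\alpha_j(x_{\le j})$ is a linear combination of the vectors $\alpha_j(X^a_{\le j})$;
- $\beta_j(x_{>j})$ is a linear combination of the vectors $\beta_j(X^b_{>j})$;
- both coefficient vectors have $\ell_1$ norm at most $\sqrt N$.

**Proposition 1 (Error of the spliced predictor).** *Suppose (2) holds and $x$ is covered. Then (3) is feasible, and every solution predicts $f(x)$ to within $13nN\tau$. Moreover, a fresh rounded draw from $\mathcal D$ fails to be covered with probability at most $4nr/N$, over the draw and the training inputs.*

Errors thus add along the chain, and no condition on $\mathcal D$ or on singular values is needed.

**Theorem 2 (Polynomial-time prediction).** *Under Assumptions 1 and 2, for every distribution $\mathcal D$ and every $\varepsilon\in(0,1)$, Algorithm 1 achieves (1) with probability at least $9/10$. Its number of experiments, its training time and its time per prediction are at most*
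$$C\,(n\chi/\varepsilon)^{O(q)},$$
*where the constant in $O(q)$ is absolute.*

In particular, the gap and the local dimension affect only the prefactor.

## 5 Algorithm and Complexity

**Algorithm 1: Spliced ground state prediction**

1. Set $\tau=c\,\varepsilon^3\chi^{-2}n^{-5}$. Let $N$ be the least perfect square that is at least $640\,n\,r(\tau)/\varepsilon$. Let $\Sigma$ be a grid of mesh $c\sqrt\varepsilon/n$.
2. Draw $N$ inputs from $\mathcal D$ and round them to $\Sigma^n$.
3. Estimate each entry in (2) by averaging $C\tau^{-2}\log(nN|\Sigma|)$ experiments.
4. To predict at a new input, round it and solve (3).

There are $nN^2|\Sigma|$ experimental settings, all fixed before any label is seen. Each prediction solves one linear program with $O(nN)$ variables and constraints.

## 6 Lower Bounds

Algorithm 1 is nonlinear, chooses its experiments, and controls the error on average. We examine these three features with one construction. It shows that a one-site observable can read $\log n$ bits from each of $n$ parameters while losing only a constant factor in amplitude per parameter.

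**Proposition 2 (Products of rapidly varying functions).** *Let $n\ge2$, and let $g_1,\dots,g_n:[0,1]\to[-1,1]$ be $2n$-Lipschitz. There is a family satisfying Assumption 1 with $d=5$, $q=1$, $\gamma=1/10$, and a fixed one-site observable of norm one, such that*
$$f(x)=\kappa_n\prod_{j=1}^n g_j(x_j)$$
*whenever all factors lie in $\{\pm1\}$ or some factor is zero. The number $\kappa_n\ge340^{-n}/5$ depends only on $n$.*

A *statistical query* with tolerance $t$ specifies a function $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_{\mathcal D}\,\phi(x,f(x))$ to within $t$ (Kearns, 1998).

**Theorem 3 (Superpolynomial lower bounds).** *For every sufficiently small $\varepsilon$, there are $n=\Theta(\log(1/\varepsilon))$ and a product distribution $\mathcal D$ with the following property. Put*
$$B=n^n=(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}.$$
*Consider a learner that succeeds with probability $9/10$ on every family of Proposition 2. It may know $O$ and $\mathcal D$, and its labels may be exact.*

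*(a) If it achieves (1) with an output in a possibly random linear space chosen independently of the family, of dimension at most $P$, then $P\ge B/2$.*

*(b) If it achieves (1) from statistical queries with tolerance $B^{-1/3}$, it needs at least $B^{1/3}/2$ queries.*

*(c) If it achieves $\sup_x|\widehat f(x)-f(x)|^2\le\varepsilon$, it needs at least $B/2$ experiments, even when they are chosen adaptively.*

Part (a) applies to regression on any fixed feature map. It also bounds the number of random examples needed by any fixed kernel, since the output lies in the span of one function per example. This includes the kernel, LASSO and ridge predictors of Section 1. For sums of local observables, the exponent in part (a) is tight up to a constant factor.

**Proposition 3 (A matching feature map).** *Let Assumption 1 hold, and let $O=\sum_iO_i$, where $O_i$ acts on bond $i$ and $\sum_i\|O_i\|\le1$. For small $\varepsilon$, there is an explicit set of $n\,(1/\varepsilon)^{C\log\log(1/\varepsilon)}$ indicator functions, independent of the family and of $O$, whose span contains a function uniformly within $\varepsilon$ of $f$.*

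## 7 Conclusion and limitations

Ground state properties of gapped chains have low rank across every cut of their parameters. This makes them learnable in polynomial time from chosen experiments, including for global observables, while the optimal number of linear features is $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ already for local ones.

Several limitations remain. The polynomial in Theorem 2 has high degree, and its dependence on $n$ is not logarithmic. The rank argument is specific to one dimension. Theorem 3(b) does not exclude a polynomial-time learner from random examples that works outside the statistical query model. Finally, parts (b) and (c) concern labels of one observable, and do not apply to learners that receive classical shadows of the whole state.

## A Appendix

**Overview.** Appendix B treats locality and compression, the rank bound, the learner, the lower bounds and the matching feature map, in that order. Apart from textbook facts, it uses two published results. Both concern a nearest-neighbour Hamiltonian $H$ with terms of norm at most one, on a chain of any length.

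**Fact A.1** (Lieb and Robinson, 1972; Nachtergaele et al., 2006). *There are absolute constants $C_0,c_0$ such that, if $V$ acts on one bond and $A$ acts on sites at distance at least $R$ from it,*
$$\|[e^{itH}Ve^{-itH},A]\|\le C_0\|V\|\|A\|\,e^{c_0|t|-R}.$$

**Fact A.2** (Hastings, 2007; see also Arad et al., 2013). *Suppose the ground state is unique and the gap is at least $\gamma$. Across any bond and for any $\eta\in(0,1/2)$, its squared Schmidt coefficients beyond the largest $\eta^{-C}$ sum to at most $\eta$, where $C=C(d,\gamma)$.*

## B Proofs of the main-text results

### B.1 Locality and compression

**Proof of Lemma 1.** We use the Gaussian filter method of Hastings and Koma (2006). Move block $k$ along the segment from $x_k$ to $x_k'$. Almost everywhere on the segment, the Hamiltonian has a derivative $V$ on bond $k$, with $\|V\|\le\|x_k-x_k'\|_\infty$. By linearity in $V$, it suffices to bound the derivative of $\langle A\rangle$ by $Ce^{-cR}$ when $\|V\|\le1$.

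Work in an eigenbasis of $H$, with ground state $0$ and excitation energies $\omega_l\ge\gamma$ for $l\ge1$. Put $m_l=V_{0l}A_{l0}+A_{0l}V_{l0}$. Cauchy–Schwarz gives $\sum_{l\ge1}|m_l|\le2$. By first-order perturbation theory, the derivative is $-\sum_{l\ge1}m_l/\omega_l$. Its modulus is at most $2/\gamma$, which settles the case $R<1$.

For $R\ge1$, let $Z$ be standard normal and set $g(t)=\operatorname{sign}(t)\Pr(\sqrt R Z>|t|)$. Integration by parts gives $\int g(t)e^{i\omega t}dt=i(1-e^{-R\omega^2/2})/\omega$. Hence, by Fact A.1,
$$\Big|\sum_{l\ge1}m_l\frac{1-e^{-R\omega_l^2/2}}{\omega_l}\Big|=\Big|\int g(t)\,\langle[e^{itH}Ve^{-itH},A]\rangle\,dt\Big|\le\int e^{-t^2/2R}\min\{2,C_0e^{c_0|t|-R}\}\,dt .$$
Splitting the last integral at $|t|=R/(2c_0)$ bounds it by $Ce^{-cR}$. The omitted sum $\sum_l m_le^{-R\omega_l^2/2}/\omega_l$ has modulus at most $2e^{-R\gamma^2/2}/\gamma$. ∎

The next estimate is of a type established by Arad et al. (2016). We include a short proof for chains.

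**Lemma B.1 (Energy of a half-chain).** *Let $G$ be the Hamiltonian of a half-chain, shifted to have least eigenvalue $0$. Then $\|\mathbf 1[G>w]\,\psi\|\le7e^{-w/4}$.*

*Proof.* Up to a constant, $H=G+h+G'$. Here $h$ is the term across the boundary, and $G'$ is the Hamiltonian of the other half, also shifted to have least eigenvalue $0$. A product of ground states of $G$ and $G'$ shows that the ground energy $E$ of $G+h+G'$ is at most $1$.

In the $t$-th nested commutator of $G$ with $h$, at most $t$ terms of $G$ meet the current support. Thus $\|\mathrm{ad}_G^t(h)\|\le2^tt!$, and $h'=e^{G/4}he^{-G/4}$ has norm at most $\sum_t2^{-t}=2$.

The vector $\varphi=e^{G/4}\psi$ satisfies $(G+h'+G')\varphi=E\varphi$, so $\langle\varphi,G\varphi\rangle\le3\|\varphi\|^2$. Markov's inequality gives $\|\varphi\|^2\le2\|\mathbf 1[G\le6]\varphi\|^2\le2e^3<49$. Finally, $\|\mathbf 1[G>w]\psi\|\le e^{-w/4}\|\varphi\|$. ∎

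**Proof of Lemma 2.** The shifted Hamiltonian $G$ of the sites $\le j-w$ depends only on $u$. Let $Q=\mathbf 1[G\le w]$. By Fact A.2 with $\eta=e^{-w}$, there is a projector $\pi$ on these sites, of rank at most $e^{Cw}$, with $\|(1-\pi)\psi(u,0)\|\le e^{-w/2}$.

Define $S(u)=Q(\operatorname{ran}\pi)$, and let $\sigma_{\rm left}$ be its orthogonal projector. Properties 1 and 2 are immediate. The vector $Q\pi\psi(u,0)$ is fixed by $\sigma_{\rm left}$, so Lemma B.1 gives
$$\|(1-\sigma_{\rm left})\psi(u,0)\|\le\|(1-Q\pi)\psi(u,0)\|\le7e^{-w/4}+e^{-w/2}.$$

Now change the suffix from $0$ to $v$ one block at a time, and apply Lemma 1 to $A=1-\sigma_{\rm left}$. Its expectation changes by at most $\sum_{k>j}Ce^{-c(k-j+w)}\le Ce^{-cw}$. Thus $\|(1-\sigma_{\rm left})\psi(u,v)\|^2\le Ce^{-cw}$.

Construct $S'(v)$ and $\sigma_{\rm right}$ in the same way from $\psi(0,v)$. Property 3 follows from $1-\sigma\preceq(1-\sigma_{\rm left})+(1-\sigma_{\rm right})$. ∎

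### B.2 Rank across a cut

**Lemma B.2 (Splitting the ground energy).** *The suffixes can be partitioned into at most $C$ classes such that, for each class, there are functions $e,e'$ with $|E(u,v)-e(u)-e'(v)|\le\gamma/8$ for all $u$ and all $v$ in the class.*

*Proof.* Obtain $v^\circ$ from $v$ by rounding its first $w_0$ blocks to a grid of mesh $\mu_0$ and setting the other blocks to $0$. The Hellmann–Feynman formula gives
$$E(u,v)-E(0,v)=\int_0^1\sum_{i\le j}\Big\langle\tfrac{d}{dt}h_i(tu_i)\Big\rangle_{(tu,v)}dt ,$$
where each derivative has norm at most one. Subtract the same identity for $v^\circ$ and apply Lemma 1 block by block:
$$|E(u,v)-E(0,v)-E(u,v^\circ)+E(0,v^\circ)|\le\sum_{i\le j<k}Ce^{-c(k-i)}\|v_k-v_k^\circ\|_\infty\le C(\mu_0+e^{-cw_0}).$$
Choose the constants $\mu_0,w_0$ so that the right side is at most $\gamma/8$. Classify $v$ by the value of $v^\circ$, and take $e(u)=E(u,v^\circ)$ and $e'(v)=E(0,v)-E(0,v^\circ)$. ∎

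**Lemma B.3 (A polynomial step).** *For $w\ge1$ and $\eta\in(0,1/2)$, there is a real polynomial $p$ of degree at most $C\sqrt w\log(1/\eta)$ with $|p-1|\le\eta$ on $[-\gamma/4,\gamma/4]$ and $|p|\le\eta$ on $[3\gamma/4,9w]$.*

*Proof.* Parametrize $[-\gamma/4,9w]$ by $y=-\gamma/4+(9w+\gamma/4)\sin^2(\phi/2)$. In the variable $\phi\in[0,\pi]$, the two intervals are at distance at least $c/\sqrt w$. Take an even, periodic, $C\sqrt w$-Lipschitz function of $\phi$ with values in $[0,1]$ that equals $1$ on the first interval and $0$ on the second.

Convolution with a Jackson kernel approximates it to within $1/3$ by a polynomial in $\cos\phi$, hence in $y$, of degree at most $C\sqrt w$ and with values in $[0,1]$. Compose this with the degree-$t$ polynomial giving the probability that most of $t$ tosses of a coin with a given bias are heads. By Hoeffding's inequality, the error is at most $e^{-t/18}$. ∎

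**Proof of Theorem 1.** Take $w=\lceil C_1L\rceil$, with $C_1\ge1$ a large constant. It suffices to bound the rank on one class of Lemma B.2, because joining the classes multiplies the rank by at most $C$.

*Step 1: the compressed Hamiltonian.* Let $\widetilde H$ be the restriction of $\sigma H(u,v)\sigma$ to $\operatorname{ran}\sigma$. This space has dimension at most $e^{Cw}$. Each compressed half-chain Hamiltonian has spectral width at most $w$, and $2w+1$ other terms remain. Hence $\widetilde H$ has spectral width at most $8w$.

By the min–max principle, its least eigenvalue is at least $E$, and all its other eigenvalues are at least $E+\gamma$. Since $(H-E)\psi=0$,
$$\langle\sigma\psi,(H-E)\sigma\psi\rangle=\langle(1-\sigma)\psi,(H-E)(1-\sigma)\psi\rangle\le C(n+w)e^{-cw}.$$
For large $C_1$, the ground state $\widetilde\psi$ of $\widetilde H$ therefore has energy at most $E+\gamma\tau^2/16$. The gap of $H$ gives $1-|\langle\psi,\widetilde\psi\rangle|^2\le\tau^2/16$. The projectors onto $\psi$ and $\widetilde\psi$ are thus within $\tau/2$ in trace norm.

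*Step 2: polynomial approximation in trace norm.* Put $\widehat H=\widetilde H-e(u)-e'(v)$. Its least eigenvalue lies in $[-\gamma/4,\gamma/4]$, and the others lie in $[3\gamma/4,9w]$. Apply Lemma B.3 with $\eta=\tau e^{-Cw}/2$, where $e^{Cw}$ is the dimension bound. The resulting polynomial $p$ does not depend on $(u,v)$ and has degree $\ell\le Cw^{3/2}$, with $C$ independent of $C_1$.

Extend $p(\widehat H)$ by zero outside $\operatorname{ran}\sigma$. It is within $\tau/2$ of the projector onto $\widetilde\psi$ in trace norm. Consequently, the real function
$$F(u,v):=\operatorname{tr}\big(O\,p(\widehat H)\big)$$
satisfies $|F-f|\le\tau$. It remains to bound the rank of $F$.

*Step 3: expansion in the middle terms.* Let $m=\lceil\sqrt\ell\,\rceil$. For large $C_1$ we have $m<w$, so the compression does not touch bonds $j+1,\dots,j+m$. Expand the term on each such bond $k$ in the $d^4$ tensor products $P_{k,i}$ of matrix units:
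$$\widehat H=A(u)+\sum_{k=j+1}^{j+m}\sum_{i=1}^{d^4}z_{k,i}(v)P_{k,i}+A'(v).$$
Here $A(u)$ consists of $-e(u)$ and the compressed terms on bonds $\le j$, and it acts on sites $\le j+1$. Similarly, $A'(v)$ consists of $-e'(v)$ and the compressed terms on bonds $>j+m$, and it acts on sites $\ge j+m+1$.

Treat the $z_{k,i}$ as formal variables and expand:
$$p(\widehat H)=\sum_{|\nu|\le\ell}z(v)^\nu K_\nu(u,v).$$
There are at most $(\ell+1)^{d^4m}$ multi-indices $\nu$.

*Step 4: cutting at a rarely used bond.* Fix $\nu$. Some middle bond $k$ has total degree $t\le\ell/m\le m$ in $z^\nu$. Let $Y$ be the part of $\widehat H$ to the left of that bond and $Y'$ the part to its right. They act on different tensor factors and so commute. The part of $p(\widehat H)$ of degree $t$ in the variables of bond $k$ is therefore a combination of words
$$Y^{a_0}Y'^{\,b_0}\,P_{k,i_1}\,Y^{a_1}Y'^{\,b_1}\cdots P_{k,i_t}\,Y^{a_t}Y'^{\,b_t}.$$
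There are at most $(\ell+1)^{2m+2}d^{4m}$ such words. The coefficient of each is $z_{k,i_1}\cdots z_{k,i_t}$ times a number independent of $(u,v)$.

Each word, extended by zero, is a tensor product across bond $k$. Its left factor depends only on $u$ and on the formal variables to the left of $k$. Its right factor depends only on $v$ and on those to the right of $k$. These two sets of variables are disjoint, so extracting the coefficient of $z^\nu$ leaves a single product $K_{\rm left}(u)\otimes K_{\rm right}(v)$ per word.

By Assumption 2 at bond $k$, the trace of such a product against $O$ has rank at most $\chi$ as a matrix in $(u,v)$. The factor $z(v)^\nu$ only rescales columns. Summing over words and over $\nu$ gives
$$\operatorname{rank}F\le\chi\,(\ell+1)^{d^4m+2m+2}d^{4m}\le\chi\exp(CL^{3/4}\log L).$$
Since $F$ is real, its real and complex ranks agree. ∎

### B.3 Analysis of the learner

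**Proof of Proposition 1.**

*Step 1: feasibility.* Let $\lambda_j^*$ and $\rho_j$ be the coefficient vectors for the prefix and the suffix of the covered input $x$, and put $\lambda_0^*=e_1$. By Theorem 1, for all suffixes $v$ and all prefixes $u$,
$$\Big|f(x_{\le j},v)-\sum_a\lambda_j^*(a)f(X^a_{\le j},v)\Big|\le2\sqrt N\tau,\qquad\Big|f(u,x_{>j})-\sum_b\rho_j(b)f(u,X^b_{>j})\Big|\le2\sqrt N\tau. \tag{4}$$
The first inequality also holds for $j=0$, where all prefixes are empty. If the values inside the sums are replaced by their estimates from (2), the bounds become $3\sqrt N\tau$.

Apply the first inequality at cut $j-1$ with $v=(x_j,X^b_{>j})$, and at cut $j$ with $v=X^b_{>j}$. The $b$-th entries of $\lambda_{j-1}^{*\top}M_j(x_j)$ and $\lambda_j^{*\top}\bar M_j$ are then both within $3\sqrt N\tau$ of $f(x_{\le j},X^b_{>j})$. Thus $(\lambda_j^*)$ solves (3).

*Step 2: accuracy of every solution.* For any solution $(\lambda_j)$, define
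$$y_j=\sum_a\lambda_j(a)f(X^a_{\le j},x_{>j}),\qquad\text{so that } y_0=f(x).$$
Apply the second inequality in (4) with $u=(X^a_{<j},x_j)$ and with $u=X^a_{\le j}$. This gives
$$|y_{j-1}-\lambda_{j-1}^\top M_j(x_j)\rho_j|\le3N\tau,\qquad|y_j-\lambda_j^\top\bar M_j\rho_j|\le3N\tau .$$
By (3), the two bilinear expressions differ by at most $6N\tau$. Hence $|y_j-y_{j-1}|\le12N\tau$. The unclipped prediction is within $\sqrt N\tau$ of $y_n$, and clipping cannot increase the error. The total is at most $13nN\tau$.

*Step 3: coverage.* Let $z_0,\dots,z_N$ be i.i.d. vectors in $\mathbb R^r$, forming the rows of a matrix $Z$. Let $P$ be the orthogonal projector onto the column space of $Z$. From $PZ=Z$ and $P^2=P$,
$$(1-P_{00})z_0=\sum_{a\ge1}P_{0a}z_a,\qquad\sum_{a\ge1}P_{0a}^2=P_{00}(1-P_{00}).$$
If $P_{00}\le1/2$, then $z_0$ is a combination of the other rows whose coefficients have $\ell_2$ norm at most $1$, hence $\ell_1$ norm at most $\sqrt N$. By exchangeability and $\operatorname{tr}P\le r$, we have $\mathbb EP_{00}\le r/(N+1)$. Therefore $\Pr(P_{00}>1/2)\le2r/N$. A union bound over the $2n$ maps $\alpha_j,\beta_j$ completes the proof. ∎

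**Proof of Theorem 2.** Since $CL^{3/4}\log L\le C'+L/2$ for a constant $C'$, we have $r(\tau)\le C\chi(n/\tau)^{1/2}$. With the parameters of Algorithm 1 and $c$ small enough,
$$13nN\tau\le C\chi n^{5/2}\tau^{1/2}/\varepsilon\le\sqrt\varepsilon/4 .$$
By Lemma 1 with $R=0$, rounding the input changes $f$ by at most $\sqrt\varepsilon/4$.

Hoeffding's inequality and a union bound give (2) with probability at least $19/20$, with the estimates stored to $O(\log(1/\tau))$ bits. By Proposition 1 and Markov's inequality, with probability at least $19/20$ the inputs whose rounding is not covered have $\mathcal D$-mass at most $80nr/N\le\varepsilon/8$.

On both events, the squared error is at most $\varepsilon/4$ on covered inputs and at most $4$ elsewhere. Its mean is at most $3\varepsilon/4$.

Finally, $N$ and $1/\tau$ are at most $C(n\chi/\varepsilon)^{O(1)}$, and $|\Sigma|\le(Cn/\sqrt\varepsilon)^q$. Linear programs are solvable in time polynomial in their encoding length, which gives the stated cost. ∎

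### B.4 Lower bounds

**Proof of Proposition 2.** We use a clock Hamiltonian (Kitaev et al., 2002) with a constant gap and a small weight on the final configuration. Tradeoffs between these two quantities are studied by Bausch and Crosson (2018). In our construction the clock activates $n$ slow registers, which may then flip in any order.

*Step 1: the Hamiltonian.* Each site has basis $\{0,\mathsf a,\mathsf b,\mathsf A,\mathsf B\}$. For basis strings $y,y'$, write $[y\leftrightarrow y']=(|y\rangle-|y'\rangle)(\langle y|-\langle y'|)$. Define
$$K=\sum_{j=1}^n\Big([\mathsf A0\leftrightarrow\mathsf{aA}]+[\mathsf B0\leftrightarrow\mathsf{bB}]\Big)_{j,j+1}+[\mathsf A\leftrightarrow\mathsf B]_{n+1}+\frac1n\sum_{j=1}^n\Big(|\mathsf a\rangle\langle\mathsf a|+|\mathsf b\rangle\langle\mathsf b|-g_j(x_j)\big(|\mathsf a\rangle\langle\mathsf b|+|\mathsf b\rangle\langle\mathsf a|\big)\Big)_j .$$
Every summand is positive semidefinite. Let the diagonal operator $J$ count the bonds whose left symbol is in $\{0,\mathsf A,\mathsf B\}$ and whose right symbol is not $0$. Put
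$$H=K+2J-2|\mathsf A\rangle\langle\mathsf A|_1,\qquad O=\big(|\mathsf A\rangle\langle\mathsf B|+|\mathsf B\rangle\langle\mathsf A|\big)_1 .$$
Grouped by bond, the terms of $H$ have norm at most $10$ and are $2$-Lipschitz. The required family is $H/10$.

*Step 2: the gap.* Let $z_{\rm in}=\mathsf A0^n$ and $z_{\rm out}=\mathsf B0^n$. The only string that starts with $\mathsf A$ and has $J=0$ is $z_{\rm in}$. Thus $H\succeq-2|z_{\rm in}\rangle\langle z_{\rm in}|$, and $H$ has at most one negative eigenvalue. Also $\langle z_{\rm in}|H|z_{\rm in}\rangle=-1$. For every $x$, it follows that $E\in[-2,-1]$, the gap is at least $1$, and $|\psi(z_{\rm in})|^2\ge1/2$.

Any invariant subspace containing $z_{\rm in}$ carries the negative eigenvalue and so contains $\psi$. One such subspace is spanned by the strings $y\,Z\,0^{n-p}$ with $0\le p\le n$, $y\in\{\mathsf a,\mathsf b\}^p$ and head $Z\in\{\mathsf A,\mathsf B\}$. On it $J=0$. Choosing $\psi$ real, we obtain
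$$f(x)=2\psi(z_{\rm in})\psi(z_{\rm out}).$$

*Step 3: the amplitude.* Suppose all $g_j(x_j)=1$. The off-diagonal entries of $H$ are nonpositive, so we may take $\psi\ge0$. On the strings above $K_{zz}\le3$, and the eigenvalue equation gives
$$\psi(z)\ge\frac15\sum_{z'\ne z}|K_{zz'}|\,\psi(z')\qquad(z\ne z_{\rm in}).$$
Moving the head to the right end and switching its type yields $\psi(\mathsf a^n\mathsf B)\ge5^{-n-1}\psi(z_{\rm in})$.

A word $y\in\{\mathsf a,\mathsf b\}^n$ with $t$ letters $\mathsf b$ has $t$ neighbours with $t-1$ such letters, each joined to it with weight $1/n$. By induction,
$$\psi(y\mathsf B)\ge t!\,(5n)^{-t}\,\psi(\mathsf a^n\mathsf B).$$
At $t=n$, the factorial offsets the small weights, since $n!\,n^{-n}\ge e^{-n}$. Moving the head back gives $\psi(z_{\rm out})\ge5^{-n}\psi(\mathsf b^n\mathsf B)$. Altogether,
$$\kappa_n:=2\psi(z_{\rm in})\psi(z_{\rm out})\ge(125e)^{-n}/5\ge340^{-n}/5 .$$

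*Step 4: signs and zeros.* Abbreviate $g_j=g_j(x_j)$, and suppose all $g_j\in\{\pm1\}$. Define a diagonal sign matrix by
$$\vartheta(y\mathsf A0^{n-p})=\prod_{j:\,y_j=\mathsf b}g_j,\qquad\vartheta(y\mathsf B0^{n-p})=\prod_{j:\,y_j=\mathsf b}g_j\prod_{j>p}g_j .$$
Head moves and the switch at the right end preserve $\vartheta$, while flipping register $j$ multiplies it by $g_j$. On the invariant subspace, $\vartheta$ therefore conjugates $H$ to the Hamiltonian of Step 3. As $\vartheta(z_{\rm in})=1$ and $\vartheta(z_{\rm out})=\prod_jg_j$, we get $f=\kappa_n\prod_jg_j$.

Suppose instead that some $g_j=0$. A head of type $\mathsf A$ writes $\mathsf a$ at site $j$, this symbol cannot flip, and a head of type $\mathsf B$ cannot erase it. The type changes only at the right end, so $z_{\rm out}$ is not reachable from $z_{\rm in}$. The reachable strings span an invariant subspace, and hence $f=0$. ∎

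**Proof of Theorem 3.** Let $n$ be the largest power of two with $340^{-n}/5>2\sqrt\varepsilon$. Then $n=\Theta(\log(1/\varepsilon))$ and $\kappa_n^2>4\varepsilon$. Let $\mathcal D$ be uniform on $\{0,1/n,\dots,(n-1)/n\}^n$, which we identify with $\{0,1\}^{n\log_2n}$.

Each of the $B$ parities $\pi_S$ of these bits is a product of sign functions of the coordinates $x_j$. Interpolating linearly between grid points, and by a constant after the last one, gives $2n$-Lipschitz functions $g_j$. By Proposition 2, every $\kappa_n\pi_S$ is a target on the support of $\mathcal D$. Parts (a) and (b) now follow from the usual arguments for parities (Kamath et al., 2020; Kearns, 1998). In each part we draw the target uniformly and fix the learner's randomness.

*(a)* The parities form an orthonormal basis of $L^2(\mathcal D)$. Their squared projections onto a space of dimension at most $P$ therefore sum to at most $P$. Error at most $\varepsilon$ requires a squared projection of at least $3/4$. Thus $9/10\le4P/(3B)$, and $P\ge B/2$.

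*(b)* On labels $\pm\kappa_n$, a query has the form $\phi_0(x)+\phi_1(x)\pi_S(x)$ with $|\phi_1|\le1$. By Parseval's identity, the answer $\mathbb E\phi_0$ is valid for all but $B^{2/3}$ targets. Give this answer whenever it is valid. After $Q$ queries, all but $QB^{2/3}$ targets have produced the same transcript. The resulting output is accurate for at most one of them, since distinct targets are at distance $\sqrt2\kappa_n>2\sqrt\varepsilon$. Hence $9/10\le(QB^{2/3}+1)/B$, and $Q\ge B^{1/3}/2$.

*(c)* Take instead each $g_j$ to be a tent function of height one on one of the intervals $(i/n,(i+1)/n)$. By Proposition 2, the $B$ resulting targets are supported on disjoint boxes, and each equals $\kappa_n$ at the centre of its box. When all answers are zero, $Q$ experiments meet at most $Q$ boxes. The resulting output is uniformly within $\sqrt\varepsilon$ of at most one target. Hence $9/10\le(Q+1)/B$, and $Q\ge B/2$. ∎

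### B.5 The matching feature map

**Proof of Proposition 3.** We combine perturbation theory with a sparse grid (Smolyak, 1963). We may take each $O_i$ Hermitian. Fix $i$. By Lemma 1, there is an interval $I$ of $w\le C\log(1/\varepsilon)$ blocks such that setting all other blocks to $0$ changes $\langle O_i\rangle$ by at most $\varepsilon\|O_i\|/2$.

Let $\mu=1/\lceil16w/\gamma\rceil$. For $k\in I$, let $x_k^{(t)}$ be the lower corner of the cell containing $x_k$ in the grid of mesh $\mu4^{-t}$. These grids are nested. Put $x_k^{(0)}=0$ outside $I$, and define
$$H_z=H(x^{(0)})+\sum_{k\in I}\sum_{t\ge1}z^t\delta_{k,t},\qquad\delta_{k,t}=h_k(x_k^{(t)})-h_k(x_k^{(t-1)}).$$
Since $\|\delta_{k,t}\|\le\mu4^{1-t}$, the perturbation has norm at most $4w\mu\le\gamma/4$ for all complex $|z|\le2$.

On the circle of radius $\gamma/2$ around $E(x^{(0)})$, the resolvent of $H_z$ thus has norm at most $4/\gamma$. The associated Riesz projector $\Pi_z$ is holomorphic in $z$, has rank one, and has norm at most $2$. Hence $\Phi(z)=\operatorname{tr}(O_i\Pi_z)$ is bounded by $2\|O_i\|$ on $|z|\le2$, and $\Phi(1)$ is the expectation of $O_i$ at $(x_I,0)$. By Cauchy's estimate, truncating the Taylor series at order $p=\lceil\log_2(4/\varepsilon)\rceil$ changes $\Phi(1)$ by at most $\varepsilon\|O_i\|/2$.

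By the Neumann series of the resolvent, the truncation is a sum of terms, each of which involves only $H(x^{(0)})$ and factors $\delta_{k,t}$ whose levels $t$ sum to at most $p$. Such a term is constant on the cells of a product grid with levels $(t_k)_{k\in I}$ satisfying $\sum_kt_k\le p$. There are at most $2^{w+p}$ such grids, each with at most $\mu^{-qw}4^{qp}$ cells. The indicators of all these cells number at most
$$\exp\big(C\log(1/\varepsilon)\log\log(1/\varepsilon)\big).$$
Take the union over $i$, and sum the errors using $\sum_i\|O_i\|\le1$. ∎
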